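# How Much of the Graph Must a Sampler Read? Optimal Query Complexity across the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tree-uniqueness regime, the hardcore and Ising models on an $n$-vertex graph can be sampled with $\widetilde O(n)$ queries to the graph, whatever its maximum degree $\Delta$. We ask how much of the graph must be read outside this regime. We show unconditionally that the answer changes at the uniqueness threshold, and that it changes differently for the two models. Beyond the threshold, a sampler for the antiferromagnetic Ising model needs $\Omega(n\Delta)$ queries, which is $\Omega(n^2)$ on dense graphs. For the hardcore model at fugacity $c/\Delta$, the worst case over all degrees is $\Theta(n^{4/3})$ for every $c>e$. Approximating the hardcore partition function takes $\Theta(n^{4/3})$ queries for every $c>0$.

The hardcore algorithm assumes no mixing or decay of correlations. It reads the neighborhoods of a sparse random set of vertices and reweights the independent sets inside it, using a cluster expansion with mean-zero fugacities. For Ising models with couplings of order $1/\Delta$, we also show that the query complexity under $\eta$-spectral independence is $n\min\{\eta,\Delta\}$, up to one logarithmic factor.

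## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta\le n$. The *hardcore model* with fugacity $\lambda$ gives each independent set $\sigma$ probability $\mu(\sigma)=\lambda^{|\sigma|}/Z$, where $Z$ is the partition function. The *Ising model* with coupling $\theta$ and fields $h_v$ is the distribution on $\{\pm1\}^V$ given by
$$\mu(\sigma)\propto\exp\Big(\theta\sum_{uv\in E}\sigma_u\sigma_v+\sum_v h_v\sigma_v\Big).$$
It is antiferromagnetic if $\theta<0$. An infinite field fixes a spin.

For the hardcore and antiferromagnetic Ising models, the uniqueness threshold of the $\Delta$-regular tree separates polynomial-time sampling from NP-hardness [Wei06, Sly10, SS12, GŠV12]. Anari, Jain, Koehler, Pham and Vuong [AJKPV21] showed that on the easy side a sample can be drawn in time $\widetilde O(n)$, independently of $\Delta$. On a graph of large degree, their samplers leave almost every edge unread.

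In this work we ask whether uniqueness is what makes this possible. NP-hardness does not answer the question. The hard instances have bounded degree, so they can be read in full with $O(n)$ queries. It is conceivable that $\widetilde O(n)$ queries always contain enough information for one sample, and that only the computation becomes harder at the threshold. We rule this out, and we determine the number of queries that is needed.

### 1.1 Our results

An algorithm knows $V=[n]$, $\Delta$ and the parameters of the model. A *query* asks for the degree of a vertex, for an entry of its adjacency array, or whether two vertices are adjacent. We count expected queries on the worst input and do not charge for computation. An *$\epsilon$-sampler* has output law within total variation distance $\epsilon$ of $\mu$. An *$\epsilon$-counter* returns a number in $(1\pm\epsilon)Z$ with probability at least $3/4$.

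**The hardcore model.** The critical fugacity is $(e+o(1))/\Delta$, so we write $\lambda=c/\Delta$. Our main algorithm works on both sides of $c=e$.

**Theorem 1.** *Fix $c>0$ and $\gamma\in(0,1)$. For every $\epsilon\in(0,1)$, the hardcore model at fugacity $c/\Delta$ has an $\epsilon$-sampler and an $\epsilon$-counter that make*
$$O_{c,\gamma}\Big(n^{1+\gamma}+\frac{n^2}{\epsilon^2\Delta^2}\Big)$$
*queries.*

**Theorem 2.** *For every $c>0$ there is $C$ such that the following holds for $C\le\Delta\le n/C$. Every $1/4$-counter at fugacity $c/\Delta$ makes $\Omega_c(\min\{n\Delta,\,n^2/\Delta^2\})$ queries. If $c>e$, so does every $1/4$-sampler.*

The whole graph can be read with $n\Delta$ queries. Hence Theorem 2 is tight up to a constant factor whenever $\Delta\le n^{1/2-\gamma}$. The hardest degree is of order $n^{1/3}$. Taking $\gamma=1/3$ in Theorem 1 shows that $O(n^{4/3})$ queries suffice at every degree.

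**The Ising model.** Let $\theta=-a/\Delta$ with $a>0$, let all fields equal $h\in\mathbb R$, and let $m_*$ solve $m_*=\tanh(h-am_*)$. As $\Delta\to\infty$, the derivative of the tree recursion at its fixed point tends to $-a(1-m_*^2)$. The uniqueness threshold is therefore $a(1-m_*^2)=1$.

**Theorem 3.** *Suppose that $a(1-m_*^2)>1$. There is $C=C(a,h)$ such that for $C\le\Delta\le n/4$, every $1/4$-sampler makes $\Omega_{a,h}(n\Delta)$ queries.*

The resulting worst-case complexities over all degrees are as follows.

| Task | Uniqueness | Non-uniqueness |
|---|---|---|
| Hardcore, sampling | $O(n)$ [LWYZ26] | $\Theta(n^{4/3})$ |
| Hardcore, counting | $\Theta(n^{4/3})$ | $\Theta(n^{4/3})$ |
| Antiferromagnetic Ising, sampling | $\widetilde O(n)$ [AJKPV21] | $\Theta(n^2)$ |

For the Ising model, the range between $n$ and $n\Delta$ queries is governed by spectral independence (Definition 5).

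**Theorem 4.** *Let $L\ge1$ and $\eta\ge2$.*

1. *The $\eta$-spectrally independent Ising models with $|\theta|\le L/\Delta$ and arbitrary fields have an $\epsilon$-sampler that makes $O_L(\eta n\log(n/\epsilon))$ queries.*
2. *Let $C\le\Delta\le n/2$, where $C$ is an absolute constant. There is a family of such models, with $L=5$ and a common coupling and field vector, on which every $1/4$-sampler makes $\Omega(n\min\{\eta,\Delta\})$ queries.*

**Remark.** Our algorithms may take exponential time. Both upper bounds cover NP-hard problems (take $\eta=n$ in Theorem 4), so neither can be made polynomial-time in general unless $\mathrm{NP}=\mathrm{RP}$. We do not determine the sampling complexity exactly at the threshold, or the hardcore complexity for $\Delta\gg\sqrt n$.

### 1.2 Techniques

**Correcting a random subgraph.** Put $k=\lambda n$. Keep each vertex with probability $D\lambda$ and give the kept vertices fugacity $1/D$. The resulting fugacity vector $\alpha$ has mean $\lambda$, and reading the neighborhoods of the kept vertices costs $O(nD)$ queries. Its partition function is an unbiased estimate of $Z$, with relative second moment at most $e^{k/D}$. Taking $D\approx k$ gives only $O(n^{3/2})$ queries in the worst case.

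We take $D=n^\gamma$ and correct the error. With $x=\lambda-\alpha$ and the notation of Section 2, there is an exact identity
$$Z=\sum_{\sigma\text{ independent}}\alpha^\sigma\,Z(V\setminus N[\sigma];x).$$
The correction factors are hardcore partition functions with signed, mean-zero fugacities. For large $c$, the usual convergence criteria for their cluster expansions fail. However, the local terms of each fixed order $j$ cancel down to size $D^{-j/2}$, even under the tilted laws that arise in the sum. We use this to replace each factor by a positive martingale built from boundedly many orders. The same $O(n+k^2)$ local queries then estimate all of these martingales.

**Resampling from a sparse posterior.** For Theorem 4 we draw random edges in such a way that the posterior law of the spins is an Ising model on those edges alone. We show that $O(\eta n)$ such edges reveal little more than the spins of an $O(1/\eta)$ fraction of the vertices. As in [AJKPV21], we need entropy contraction only for a restricted class of measures. Our chain never leaves that class.

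**Hiding a bias in the edges.** For the lower bounds we encode bits in degree-preserving edge switches. When two phases coexist, a slight bias in these bits selects one of them, so a sampler must detect the bias. One switch changes the log-weight of a phase by about $\Delta^{-1}$ in the Ising model and $\Delta^{-2}$ in the hardcore model. This accounts for the different exponents.

### 1.3 Further related work

Liu, Wang, Yin and Zhou [LWYZ26] sample exactly with $O(1)$ expected operations per spin, at any degree. This holds in the uniqueness regime of the hardcore model and the zero-field uniqueness regime of the Ising model; see also [DT26] for bounded degree. They also prove an $\Omega(\sqrt n)$ query lower bound for sampling one spin to error $1/n$ at the threshold, for fixed $\Delta$. Feng, Sun and Yin [FSY17] proved an unconditional transition at the threshold for the number of rounds in distributed sampling. Our lower bounds are superlinear in $n$, which can happen only at unbounded degree.

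The subquadratic counting algorithms of [AFFGW23, CCLZ26] concern running time at bounded degree. The sublinear algorithms of [LZ12, JKM18] approximate the free energy, with an error in $\log Z$ that grows with $n$.

Several of our tools come from earlier work. Sampling inside a reweighted random subset is the idea of domain sparsification [ADVY21]. Truncating the Taylor series of $\log Z$ and reading its coefficients from connected subgraphs is the method of [Bar16, PR17], where it relies on a zero-free region. The Poisson auxiliary variables of Section 4 are those of [FT09, ZD19]. The comparison with erasure channels is due to Polyanskiy and Wu [PW17], and Lemma 11 is a variant of the entropy bounds of [CLV21]. Lemma 17 adapts the bimodality arguments of [DFJ02, MWW09].

### 1.4 Organization

Section 3 proves Theorem 1. Section 4 proves the upper bound in Theorem 4. Section 5 proves the lower bounds, with one random graph calculation deferred to Appendix A.

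## 2 Preliminaries

### 2.1 Partition functions

We write $N(v)$ for the set of neighbors of $v$, and put $N[v]=N(v)\cup\{v\}$ and $N[\sigma]=\bigcup_{v\in\sigma}N[v]$. A multiset $m$ of vertices has size $|m|$ and support $\operatorname{supp}m$, and $y^m$ denotes the corresponding monomial. For $W\subseteq V$, let $Z(W;y)$ be the sum of $y^\sigma$ over independent sets $\sigma\subseteq W$. For $v\notin W$,
$$Z(W\cup\{v\};y)=Z(W;y)+y_v\,Z(W\setminus N(v);y).\tag{1}$$

### 2.2 Spectral independence

A *pinning* $\tau$ is an assignment of positive probability to some of the spins, and $\mu^\tau$ is the conditional law. Subscripts denote marginals, and $\mathrm{KL}$ denotes relative entropy.

**Definition 5** ([ALO20]). A law $\mu$ on $\{\pm1\}^V$ is *$\eta$-spectrally independent* if, for all pinnings $\tau$ and functions $f_v:\{\pm1\}\to\mathbb R$,
$$\operatorname{Var}_{\mu^\tau}\Big(\sum_v f_v(\sigma_v)\Big)\le\eta\sum_v\operatorname{Var}_{\mu^\tau}f_v(\sigma_v).$$

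Equivalently, under every pinning, the influence matrix $\operatorname{Cov}(\sigma_u,\sigma_v)/\operatorname{Var}(\sigma_u)$ of the nonconstant spins has largest eigenvalue at most $\eta$. We will use the following consequence of the FKG inequality and [DSS21, Theorem 1.1].

**Theorem 6** (Ding, Song and Sun). *In an Ising model with $\theta\ge0$ and arbitrary fields in $[-\infty,\infty]$, the $(u,v)$ entry of the influence matrix lies between $0$ and the zero-field correlation $\mathbb E[\sigma_u\sigma_v]$.*

## 3 Sampling and counting in the hardcore model

In this section we prove Theorem 1. Implicit constants depend only on $c$ and $\gamma$. Set
$$k=\lambda n,\qquad D=n^\gamma,\qquad r=D\lambda,\qquad J=\lceil12/\gamma\rceil.$$
We may assume that $n$ is large, $r\le1/2$ and $\epsilon\ge1/n$, since otherwise we can afford to read the whole graph.

Let $R$ contain each vertex independently with probability $r$. Put $\alpha_v=\mathbf 1[v\in R]/D$ and $x_v=\lambda-\alpha_v$. Then
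$$\mathbb Ex_v=0,\qquad |x_v|\le1/D,\qquad \mathbb E|x_v|^a\le2\lambda D^{1-a}\quad(a\ge1).\tag{2}$$
Call $R$ *good* if $|R|\le3rn$ and $|R\cap N[v]|\le6cD$ for all $v$. Consider any law under which each vertex joins $R$ with conditional probability at most $3r/2$, given the earlier vertices. By the Chernoff bound, such a law satisfies
$$\Pr[R\text{ is not good}]\le(n+1)e^{-cD/2}.\tag{3}$$

### 3.1 The correction factors

For $W\subseteq V$, let $W_{<v}=W\cap[v-1]$. Consider the formal power series
$$\frac{Z(W_{<v}\setminus N(v);y)}{Z(W_{<v};y)}=1+\sum_{m\ne\emptyset:\ \operatorname{supp}m\subseteq W_{<v}}\phi_v(m)\,y^m.\tag{4}$$
Setting the variables outside $\operatorname{supp}m$ to zero shows that $\phi_v(m)$ does not depend on $W$. It is determined by $m$ and the subgraph induced on $\operatorname{supp}m\cup\{v\}$. In particular, it is $O(1)$ for $|m|\le J$. It vanishes unless that subgraph is connected, because components not containing $v$ cancel from the ratio. If the subgraph is connected, we say that $m$ is *attached to $v$*.

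Let $\rho^W_{v,j}$ be the degree-$j$ part of (4), evaluated at $y=x$. Put
$$\rho_v^W=1+\sum_{j=1}^J\rho^W_{v,j}.$$

**Lemma 7.** *There is a constant $K\ge2$ with the following property. Suppose that $R$ is good and that the adjacency arrays of its vertices are known. For any $v$, with $O(1)$ further queries one can generate random numbers $(\hat\rho_v^W)_{W\subseteq V}$ in $[-K,K]$ with means $\rho_v^W$. In particular, $|\rho_v^W|\le K$.*

*Proof.* Choose $j\in[J]$ uniformly and set $u_0=v$. For $i=1,\dots,j$, choose $w$ uniformly from the list $u_0,\dots,u_{i-1}$. According to a fair coin, choose $u_i$ uniformly from $N[w]$ or from $R\cap N[w]$, using $N[w]$ if the latter set is empty. The set $R\cap N[w]$ is known from the arrays of $R$.

Given $w$, a vertex $u\in N[w]$ is chosen with probability at least $1/(2\Delta+2)$, and at least $1/(12cD)$ if $u\in R$. In both cases this is $\Omega(|x_u|)$. Let $p(m)$ be the probability that the multiset $\{u_1,\dots,u_j\}$ equals $m$. Then $p(m)=\Omega(|x^m|)$ for every $m$ attached to $v$ with $1\le|m|\le J$.

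Query all degrees and pairs among $u_0,\dots,u_j$. This determines $p(m)$ and $\phi_v(m)$ for the sampled $m$. Return
$$\hat\rho_v^W=\begin{cases}1+\phi_v(m)x^m/p(m)&\text{if }\operatorname{supp}m\subseteq W_{<v},\\ 1&\text{otherwise.}\end{cases}$$
This is bounded and has the required mean. ∎

Let $\bar\rho_v^W$ be $\rho_v^W$ clipped to $[-K,K]$. Our substitute for $Z(W;x)$ is
$$Y(W)=\prod_{v\in W}\big(1+x_v\bar\rho_v^W\big).$$
It depends only on $(x_v)_{v\in W}$, and every factor lies in $[1/2,3/2]$. Since $\bar\rho_v^W$ depends only on vertices before $v$, we have $\mathbb EY(W)=1$.

Let $\mathbb Q_W$ be the law of $R$ tilted by the density $Y(W)$, with expectation $\mathbb E_W$. Under $\mathbb Q_W$, the conditional law of $x_v$ given the earlier variables has density $1+\mathbf 1[v\in W]x_v\bar\rho_v^W$ with respect to its original law. In particular, (3) holds under $\mathbb Q_W$.

### 3.2 Cancellation under the tilted law

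The law $\mathbb Q_W$ can be nearly singular with respect to the original law. The next lemma shows that its low moments still exhibit cancellation.

**Lemma 8.** *For all $U,W\subseteq V$, $v\in V$ and $j\in[J]$,*
$$\mathbb Q_W\big(|\rho^U_{v,j}|>D^{-j/3}\big)=O(n^{-4}).$$

*Proof.* We claim that for all fixed integers $h$ and $\ell$,
$$|\mathbb E_Wx^m|=O_{h,\ell}\big(\lambda^{|\operatorname{supp}m|}D^{-h/2}\big)\qquad\text{whenever }h\le|m|\le\ell.\tag{5}$$
We use induction on $h$, for all $\ell$ at once. For $h\le0$ the claim holds because, for $a\ge1$, the conditional mean of $|x_v|^a$ given the earlier variables is at most $3\lambda$.

Let $h\ge1$. Let $u$ be the last vertex of $\operatorname{supp}m$, and write $x^m=x^{m'}x_u^a$ with $u\notin\operatorname{supp}m'$. Then
$$\mathbb E_Wx^m=\mathbb E[x_u^a]\,\mathbb E_W[x^{m'}]+\mathbf 1[u\in W]\,\mathbb E[x_u^{a+1}]\,\mathbb E_W[x^{m'}\bar\rho_u^W].$$
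By (2), both $|\mathbb Ex_u^a|$ and $|\mathbb Ex_u^{a+1}|$ are at most $2\lambda D^{-a/2}$. For $a=1$ this uses $\mathbb Ex_u=0$. So it suffices to bound both $\mathbb E_W$ terms on the right by
$$O\big(\lambda^{|\operatorname{supp}m'|}D^{-(h-a)/2}\big).$$
For the first term this is the induction hypothesis.

In the second term, replace $\bar\rho_u^W$ by $\rho_u^W$. By Lemma 7 and (3), the error is at most $n^{O(1)}e^{-cD/2}$, which is negligible because $\lambda\ge c/n$. Now expand $\rho_u^W$ into monomials $x^{m''}$ attached to $u$. Only $O(\Delta^i)$ of them have exactly $i$ support vertices outside $\operatorname{supp}m'$. Indeed, in breadth-first order from $u$, each such vertex has $O(\Delta)$ choices and each other vertex has $O(1)$ choices. By induction, with $\ell+J$ in place of $\ell$, each of these monomials contributes
$$O\big(\lambda^{|\operatorname{supp}m'|+i}D^{-(h-a)/2}\big).$$
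Since $\lambda\Delta=c$, summing over $i\le J$ proves (5).

The polynomial $(\rho^U_{v,j})^{2J}$ is homogeneous of degree $2Jj$ and has bounded coefficients. Its monomials are attached to $v$, so $O(\Delta^i)$ of them have support of size $i$. By (5), its mean under $\mathbb Q_W$ is $O(D^{-Jj})$. Markov's inequality bounds the probability in the lemma by $O(D^{-Jj/3})=O(n^{-4})$. ∎

It follows that $Y$ nearly satisfies the recurrence (1).

**Lemma 9.** *Let $W\subseteq[v-1]$ and $W'=W\setminus N(v)$. Then*
$$\mathbb E\big|Y(W')-\bar\rho_v^WY(W)\big|=O(n^{-3}).$$

*Proof.* Put $\delta=D^{-1/3}$, so that $\delta^J\le n^{-4}$. Let $\mathcal T$ be the event that $|\rho^U_{u,j}|\le\delta^j$ for all $U\in\{W,W'\}$, $u\in V$ and $j\in[J]$. By Lemma 8, its complement contributes at most
$$\mathbb Q_{W'}(\mathcal T^c)+K\,\mathbb Q_W(\mathcal T^c)=O(n^{-3}).$$

Assume now that $\mathcal T$ holds. Then none of the ratios involved is clipped. For a power series $F(t)$, let $[F]$ denote the sum of its coefficients of degree at most $J$.

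Suppose that $f(t)=1+\sum_{j\ge1}f_jt^j$ is a polynomial with $|f_j|\le\delta^j$. On the disk $|t|\le1/(3\delta)$ we have $|f-1|\le1/2$, so $|\log f|\le1$. Cauchy's estimate bounds the $j$th coefficient of $\log f$ by $(3\delta)^j$. Therefore
$$\log f(1)=[\log f]+O(n^{-4}).\tag{6}$$

Put $\rho_u^U(t)=1+\sum_{j\le J}\rho^U_{u,j}t^j$. By (1), the product over $u\in U$ of $1+tx_u\rho_u^U(t)$ agrees with $Z(U;tx)$ through degree $J$. Applying (6) to each factor gives
$$\log Y(U)=[\log Z(U;tx)]+O(n^{-3})\qquad\text{for }U\in\{W,W'\}.$$
Applying (6) to $\rho_v^W(t)$ gives
$$\log\rho_v^W=[\log Z(W';tx)]-[\log Z(W;tx)]+O(n^{-4}).$$
Thus $\bar\rho_v^WY(W)=(1+O(n^{-3}))\,Y(W')$ on $\mathcal T$. Since $\mathbb EY(W')=1$, the lemma follows. ∎

For an independent set $\sigma$, define
$$w(\sigma)=\alpha^\sigma\,Y(V\setminus N[\sigma]).$$
This weight vanishes unless $\sigma\subseteq R$. Its two factors are independent, so $\mathbb Ew(\sigma)=\lambda^{|\sigma|}$. The key fact is that the total weight is almost deterministic.

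**Proposition 10.** $\ \mathbb E\big|\sum_\sigma w(\sigma)-Z\big|=O(Z/n^2)$.

*Proof.* Let $\alpha^{(i)}$ agree with $\alpha$ on $[i]$ and equal $\lambda$ elsewhere. Summing over independent sets, put
$$Z_i=\sum_\sigma(\alpha^{(i)})^\sigma\,Y([i]\setminus N[\sigma]).$$
Then $Z_0=Z$ and $Z_n=\sum_\sigma w(\sigma)$.

Sets containing a neighbor of $i$ contribute equally to $Z_{i-1}$ and $Z_i$. The other sets form pairs $\sigma$, $\sigma\cup\{i\}$ with $i\notin N[\sigma]$. Writing $W=[i-1]\setminus N[\sigma]$, such a pair contributes
$$(\alpha^{(i)})^\sigma\cdot x_i\cdot\big(\bar\rho_i^WY(W)-Y(W\setminus N(i))\big)$$
to $Z_i-Z_{i-1}$. The three factors depend on the disjoint sets $\sigma$, $\{i\}$ and $W$, so they are independent. By (2) and Lemma 9, the expected absolute value of this contribution is $O(\lambda^{|\sigma|}n^{-3})$. Sum over $\sigma$ and $i$. ∎

### 3.3 Proof of Theorem 1

The algorithm is as follows.

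1. Draw $R$. If $|R|\le3rn$, read the adjacency arrays of its vertices. If $R$ is not good, set $\hat w\equiv0$ and $\hat Z=0$, and stop with an arbitrary sample.
2. For each $v$, run Lemma 7 independently $T_v=\lceil k|x_v|/\epsilon^2\rceil$ times. Let $\tilde\rho_v^W$ be the average of the results.
3. For each independent $\sigma\subseteq R$, let $W=V\setminus N[\sigma]$ and compute $\hat w(\sigma)=\alpha^\sigma\prod_{v\in W}(1+x_v\tilde\rho_v^W)$. All other sets get weight zero.
4. Return $\hat Z=\sum_\sigma\hat w(\sigma)$, or a sample from $\hat w/\hat Z$.

Step 1 costs $O(nD)$ queries. For good $R$ we have $\sum_v|x_v|\le4k$, so Step 2 costs $O(n+k^2/\epsilon^2)$. The remaining steps need no queries.

Condition on a good $R$ and fix $\sigma$. The factors in Step 3 are positive and independent. The factor at $v$ has mean $1+x_v\bar\rho_v^W\ge1/2$ and variance at most $K^2x_v^2/T_v\le K^2\epsilon^2|x_v|/k$. Hence $\hat w(\sigma)$ has conditional mean $w(\sigma)$ and conditional second moment at most $e^{16K^2\epsilon^2}w(\sigma)^2$. Its mean absolute error is therefore $O(\epsilon)\,w(\sigma)$.

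By Proposition 10 and (3), the event that $R$ is not good contributes $O(Z/n^2)$ to $\mathbb E\sum_\sigma w(\sigma)$. It follows that
$$\mathbb E\sum_\sigma|\hat w(\sigma)-w(\sigma)|=O(\epsilon Z),\qquad\text{and hence}\qquad\mathbb E|\hat Z-Z|=O(\epsilon Z).$$
Markov's inequality gives the counting guarantee. Since $\mu=\mathbb Ew/Z$, the output law $\nu$ satisfies
$$\|\nu-\mu\|_1\le\mathbb E|1-\hat Z/Z|+\mathbb E\|\hat w-w\|_1/Z=O(\epsilon).$$
Rescaling $\epsilon$ by a constant completes the proof. ∎

## 4 Sampling in the Ising model

In this section we prove the first part of Theorem 4. We write $S_p$ for a random set that contains each vertex independently with probability $p$.

### 4.1 Restricted entropy contraction

Say that $\nu$ is *$A$-bounded* with respect to $\mu$ if $\nu\ll\mu$ and $\nu_v^\tau\le A\mu_v^\tau$ for every vertex $v$ and every pinning $\tau$ of $\nu$. This is a version of the complete boundedness of [AJKPV21]. Put $\Psi(S)=\mathrm{KL}(\nu_S\|\mu_S)$, which is increasing in $S$.

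**Lemma 11.** *If $\mu$ is $\eta$-spectrally independent and $\nu$ is $A$-bounded, then $\mathbb E\Psi(S_p)\le2A\eta p\,\mathrm{KL}(\nu\|\mu)$.*

*Proof.* Let $f_v=\nu_v/\mu_v$. The variational formula for relative entropy gives, for $u\ne v$,
$$\Psi(\{u,v\})-\Psi(\{u\})-\Psi(\{v\})\ge-\log\mathbb E_\mu[f_uf_v]\ge-\operatorname{Cov}_\mu(f_u,f_v).$$
Since $t\log t-t+1\ge(t-1)^2/(2A)$ on $[0,A]$, we have $\operatorname{Var}_\mu f_v\le2A\Psi(\{v\})$. By spectral independence, the sum of the left side over ordered pairs is at least $-B\sum_v\Psi(\{v\})$, where $B=2A(\eta-1)$.

Apply this inequality after pinning $S_p$ according to $\nu$, and average. By the chain rule, the polynomial $\Phi(p)=\mathbb E\Psi(S_p)$ satisfies
$$(1-p)^2\,\Phi''(p)\ge-B(1-p)\,\Phi'(p).$$
Thus $\Phi'(p)(1-p)^{-B}$ is nondecreasing, so $\Phi$ is a convex function of $1-(1-p)^{B+1}$. Since $\Phi(0)=0$, we obtain $\Phi(p)\le(B+1)p\,\Phi(1)$. ∎

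We will also need to compare random edges with random vertices.

**Lemma 12.** *Suppose that $p\Delta\ge3\log(4n)$. Let $F$ contain each edge independently with probability $q=p/(10\Delta)$. Its set of endpoints $V(F)$ can be coupled with $S_p$ so that $V(F)\subseteq S_p$ with probability at least $3/4$.*

*Proof.* Let $U$ be the union of $V(F)$ and an independent copy $S'$ of $S_{p/2}$. Condition on $U\cap[v-1]=U_0$, and consider an edge $uv$. Its conditional probability of being in $F$ is $q$ if $u>v$, and zero if $u<v$ and $u\notin U_0$.

If $u\in U_0$, that probability is at most $2q/p$. This is because the events $uv\in F$ and $u\in S'$ both force $u\in U$, and each is independent of $U\cap([v-1]\setminus\{u\})$. Therefore
$$\Pr[v\in U\mid U_0]\le\frac p2+q\Delta+\frac{2q}{p}|N(v)\cap U_0|.$$
The right side is at most $p$ when $|N(v)\cap U_0|\le2p\Delta$. Coupling vertex by vertex gives $U\subseteq S_p$ unless some vertex has more than $2p\Delta$ neighbors in $S_p$. That event has probability at most $ne^{-p\Delta/3}\le1/4$. ∎

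### 4.2 Resampling from a sparse posterior

Set
$$A=e^{22L},\qquad p=\frac1{8A\eta},\qquad D=\frac{160L^2}{p},\qquad \ell=\frac D\Delta,\qquad \kappa=\frac\theta\ell.$$
Then $|\kappa|\le L/D\le1/2$. We may assume that $p\Delta\ge3\log(4n)$, since otherwise reading the graph costs $O_L(\eta n\log n)$. In particular, $|\theta|\le1/4$. Let $\pi$ be the product measure defined by the fields alone.

One step of our chain $P$, starting from $\sigma$, has two stages.

1. Give each edge $e=uv$ an independent multiplicity $H_e\sim\mathrm{Poi}(\ell(1+\kappa\sigma_u\sigma_v))$.
2. Draw $\sigma'$ from $\mu^H(\sigma')\propto\pi(\sigma')\prod_{e=uv}(1+\kappa\sigma'_u\sigma'_v)^{H_e}$.

The factor $e^{-\ell\kappa\sigma_u\sigma_v}$ in the Poisson probabilities cancels the Ising weight of the edge. Hence $\mu^H$ is the posterior of $\sigma\sim\mu$ given $H$, and $\mu P=\mu$.

To generate $H$, query $\mathrm{Poi}(D)$ uniform positions in $[\Delta]$ of each adjacency array. Keep each edge $uv$ found in this way with probability $(1+\kappa\sigma_u\sigma_v)/2$. A step thus costs $nD$ queries in expectation.

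**Lemma 13.** *For every $\nu$, the law $\nu P$ is $A$-bounded. So is $\pi$.*

*Proof.* Let $\Lambda=(1+|\kappa|)/(1-|\kappa|)$, so that $\Lambda\le\min\{3,\,1+4L/D\}$. Condition on $\sigma$ and on all coordinates of $\sigma'$ except $v$. Increasing $H_e$ by one multiplies the conditional probability of $H$ by at most $\frac32\ell\Lambda/(H_e+1)$. So, given the other multiplicities, $H_e$ is stochastically dominated by $\mathrm{Poi}(5\ell)$. Consequently $\deg_H(v)$ is dominated by $\mathrm{Poi}(5D)$.

Given $H$ as well, the law of $\sigma'_v$ is at most $\Lambda^{\deg_H(v)}\pi_v$. Averaging gives
$$(\nu P)_v^\tau\le e^{5D(\Lambda-1)}\pi_v\le e^{20L}\pi_v$$
for every pinning $\tau$ that leaves $v$ free. Finally, $\mu_v^\tau\ge e^{-2L}\pi_v$. ∎

**Proposition 14.** *If $\nu$ is $A$-bounded, then $\mathrm{KL}(\nu P\|\mu)\le\frac12\mathrm{KL}(\nu\|\mu)$.*

*Proof.* Consider first the channel from $\sigma_u\sigma_v$ to $H_{uv}$. Its two output laws are $K_\pm=\mathrm{Poi}(\ell\pm|\theta|)$. They satisfy $K_+\ge e^{-2|\theta|}K_-\ge K_-/2$ and
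$$\chi^2(K_+\|K_-)=\exp\Big(\frac{4\theta^2}{\ell-|\theta|}\Big)-1\le\frac{16\theta^2}{\ell}\le\frac p{10\Delta}=:q.$$
For input laws $\mathrm{Ber}(s)$ and $\mathrm{Ber}(t)$, the $\chi^2$-divergence of the outputs is therefore at most $2q(s-t)^2$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the channel multiplies relative entropy by at most $q$.

The erasure channel that reveals its input with probability $q$ multiplies relative entropy by exactly $q$. Following [PW17], replace the Poisson channels by erasure channels one edge at a time. By the chain rule, conditioning on all the other outputs, no replacement decreases the relative entropy of the joint output.

Data processing and Lemmas 12 and 11 now give
$$\mathrm{KL}(\nu P\|\mu)\le\mathbb E\Psi(V(F))\le\mathbb E\Psi(S_p)+\tfrac14\Psi(V)\le\tfrac12\mathrm{KL}(\nu\|\mu).\qquad∎$$

*Proof of Theorem 4(1).* Start from $\pi$, for which $\mathrm{KL}(\pi\|\mu)\le Ln$. By Lemma 13 and Proposition 14, every step halves the relative entropy. By Pinsker's inequality, $\lceil\log_2(Ln/\epsilon^2)\rceil$ steps suffice. Each costs $O_L(\eta n)$ queries. ∎

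## 5 Lower bounds

### 5.1 Hiding a bias in edge switches

A *switch* joins two pairs of vertices $(p^0,p^1)$ and $(q^0,q^1)$ according to a bit. If the bit is $-1$, its edges are $p^0q^0$ and $p^1q^1$. If the bit is $+1$, they are $p^0q^1$ and $p^1q^0$. The switch occupies a fixed position in each of the four adjacency arrays.

A *switch family* $(G_z)_{z\in\{\pm1\}^M}$ consists of fixed edges and of switches, each controlled by some $z_i$ or $-z_i$, with no pair of vertices used twice. Any query to $G_z$ can be answered by reading at most one bit of $z$. Let $P_\xi$ be the law of independent bits with mean $\xi$.

**Lemma 15.** *Let $0<\xi\le1/2$. Suppose that the acceptance probabilities of an algorithm under $P_\xi$ and $P_{-\xi}$ differ by at least $1/4$. Then under $P_\xi$ it reads at least $1/(24\xi^2)$ bits in expectation.*

*Proof.* Each new bit read adds $\xi\log\frac{1+\xi}{1-\xi}\le3\xi^2$ to the relative entropy between the two transcript laws. By Pinsker's inequality, the total is at least $1/8$. ∎

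All three sampling lower bounds follow from the next proposition.

**Proposition 16.** *Let $(G_z)$ be a switch family on $n_0\le n$ vertices. Suppose that some function $\omega$ of the configuration has Gibbs law*
$$\mu_z(\omega)\propto\mu_0(\omega)\exp\big(\langle z,X(\omega)\rangle-E_z(\omega)\big),\qquad 0\le E_z(\omega)\le E_z^*,$$
*where $\mu_0$ is a probability measure. Put $T=\sum_iX_i$ and $\Sigma=\mathbb E_{\mu_0}T^2$. Assume that, for a constant $\Gamma\geq 1$:*

1. *$X$ and $-X$ have the same law under $\mu_0$, and $\|X\|_2^2\le\Gamma$;*
2. *$\mathbb E_{z\sim P_\xi}E_z^*\le\Gamma$ whenever $|\xi|\le\Sigma^{-1/4}$.*

*If $\Sigma$ is large enough in terms of $\Gamma$, then every $1/4$-sampler for disjoint unions of $\lfloor n/n_0\rfloor$ such graphs, padded with isolated vertices, makes $\Omega_\Gamma(\Sigma n/n_0)$ queries.*

*Proof.* Let $\xi=B/\sqrt\Sigma$ for a large constant $B=B(\Gamma)$, and draw $z\sim P_\xi$. We have
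$$\mu_z(T\le0)\le e^{E_z^*}\,\frac{\mathbb E_{\mu_0}e^{\langle z-\xi\mathbf 1,X\rangle}}{\mathbb E_{\mu_0}e^{\langle z,X\rangle}}.$$
By Hoeffding's lemma, the numerator has mean at most $e^{\Gamma/2}$ over $z$.

Put $y=\mathbb E_{\mu_0}[TX]$. By symmetry and Cauchy–Schwarz, the denominator equals
$$\mathbb E_{\mu_0}\cosh\langle z,X\rangle\ge\tfrac12\mathbb E_{\mu_0}\langle z,X\rangle^2\ge\frac{\langle z,y\rangle^2}{2\Sigma}.$$
The variable $\langle z,y\rangle$ has mean $\xi\Sigma$ and variance at most $\|y\|_2^2\le\Gamma\Sigma$. So the denominator is at least $B^2/8$, except with probability $4\Gamma/B^2$.

Apply Markov's inequality to the numerator and to $E_z^*$. For large $B$, with probability at least $0.97$ we get
$$\mu_z(T\le0)\le800e^{101\Gamma}/B^2\le0.01.$$
Hence $\mu_z(T>0)$ has mean at least $0.96$ under $P_\xi$. The same argument shows that its mean under $P_{-\xi}$ is at most $0.04$.

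Now draw the bits of all copies independently from $P_\xi$. The sign of $T$ in the sampler's output on any one copy distinguishes this input from the input in which that copy uses $P_{-\xi}$. By Lemma 15, the sampler reads $\Omega(\Sigma)$ bits of each copy in expectation. Sum over the copies. ∎

### 5.2 The hardcore model

For a graph $H$, let $\mu_{H,\lambda_0}$ be the law on pairs $(A,B)$ of vertex sets with no edge from $A$ to $B$, weighted by $\lambda_0^{|A|+|B|}$. This is the hardcore model on the bipartite double cover of $H$. The following lemma is proved in Appendix A.

**Lemma 17.** *For every $b>e$ there are $d\in\mathbb N$ and $\zeta>0$ with the following property. For all large $k$, some graph $H$ with at most $k$ vertices and maximum degree less than $d$ satisfies*
$$\mathbb E_{\mu_{H,\lambda_0}}(|A|-|B|)^2\ge\zeta k^2\qquad\text{whenever }|d\lambda_0-b|\le\zeta.$$

*Proof of Theorem 2.* Fix a small constant $\kappa>0$ and an integer $d\ge1$. Put
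$$s=\lfloor\kappa\Delta\rfloor,\qquad t=\lfloor(1-3\kappa)\Delta/d\rfloor,\qquad y=s\lambda.$$

**The gadget.** Take a clique of size $t$, called the *core*, and two further cliques $\{p_i^0,p_i^1:i\le s\}$ and $\{q_j^0,q_j^1:j\le s\}$. Join the core to every $p_i^1$ and $q_j^1$. For all $i,j$, place a switch between $(p_i^0,p_i^1)$ and $(q_j^0,q_j^1)$. The gadget has at most $2\Delta$ vertices. Let $\bar z$ be the average of its $s^2$ bits.

If the core is empty, the rest of the gadget has partition function $1+4y+2y^2$. If the core is occupied, the rest has partition function $1+2y+y^2(1+\bar z)/2$. Up to a factor independent of $z$, the core therefore acts as one vertex of fugacity $\lambda_0(1+\tau\bar z)$, where
$$\lambda_0=t\lambda\,\frac{1+2y+y^2/2}{1+4y+2y^2},\qquad\tau=\frac{y^2/2}{1+2y+y^2/2}.$$
Both quantities are $\Theta(1)$, and $\tau\le1/2$.

**Counting.** Take $d=1$ and $k=\lfloor n/(2\Delta)\rfloor$ disjoint gadgets. Raising any one of the $M=ks^2$ bits increases $\log Z$ by $\Theta(s^{-2})$. So the means of $\log Z$ under $P_\xi$ and $P_{-\xi}$ differ by $\Theta(k\xi)$. By the Efron–Stein inequality, both variances are $O(k/s^2)$.

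If $\xi$ is a large constant multiple of $1/k+1/\sqrt M$, a $1/4$-counter therefore distinguishes the two laws with advantage at least $1/4$. Lemma 15 gives $\Omega(\min\{k^2,M\})$ queries, as required.

**Sampling.** Let $c>e$. As $\Delta\to\infty$, $d\lambda_0$ tends to a limit $b$ that does not depend on $d$, and $b\to c$ as $\kappa\to0$. Choose $\kappa$ so that $b>e$. Then take $d$ and $H$ from Lemma 17, with
$$k=\min\{\Delta^2,\ \lfloor n/(4\Delta)\rfloor\}.$$

For each vertex $v$ of $H$, take a gadget $v^+$ with bits $z_{vij}$ and a gadget $v^-$ with bits $-z_{vij}$. Join the cores of $u^+$ and $v^-$ completely whenever $u$ and $v$ are adjacent in $H$. This graph has $n_0\le4k\Delta$ vertices. Its degrees are at most $\max\{dt+2s,\ t+3s\}\le\Delta$.

Let $A$ and $B$ be the sets of $v$ for which the core of $v^+$, respectively $v^-$, is occupied. The law of $\omega=(A,B)$ is proportional to
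$$\mu_{H,\lambda_0}(A,B)\prod_{v\in A}(1+\tau\bar z_v)\prod_{v\in B}(1-\tau\bar z_v).$$
Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, this has the form required by Proposition 16, with
$$\mu_0=\mu_{H,\lambda_0},\qquad X_{vij}=\frac{\tau}{s^2}\big(\mathbf 1[v\in A]-\mathbf 1[v\in B]\big),\qquad E_z^*=\sum_v\bar z_v^2.$$

Exchanging $A$ and $B$ preserves $\mu_0$ and negates $X$. Also $\|X\|_2^2\le k/s^2=O(1)$. Since $T=\tau(|A|-|B|)$, Lemma 17 gives $\Sigma=\Omega(k^2)$. Finally, for $|\xi|\le\Sigma^{-1/4}$,
$$\mathbb E_{P_\xi}E_z^*\le k(s^{-2}+\xi^2)=O(1).$$
The proposition gives $\Omega(kn/\Delta)=\Omega(\min\{n\Delta,\,n^2/\Delta^2\})$ queries. ∎

### 5.3 The Ising model

*Proof of Theorem 3.* For a small constant $\kappa>0$, put $N=\lfloor(1-\kappa)\Delta\rfloor$ and $s=\lfloor\kappa\Delta\rfloor$.

First consider the complete bipartite graph with sides $\{p_i^0\}_{i\le N}$ and $\{p_i^1\}_{i\le N}$. By Stirling's formula, the configurations whose sides have average spins $u$ and $v$ have total weight $\exp(N(\Phi(u,v)+O(\kappa)+o(1)))$. Here
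$$\Phi(u,v)=\mathcal H(u)+\mathcal H(v)+h(u+v)-auv,$$
and $\mathcal H(u)$ is the entropy of a sign with mean $u$.

On the diagonal, $\Phi$ is largest at $(m_*,m_*)$. Its second derivative there in the direction $(1,-1)$ is $2a-2/(1-m_*^2)>0$. So the global maximum exceeds the diagonal maximum. Consequently there is $\zeta\in(0,1)$, independent of $\kappa$, such that
$$\Pr[\,|u-v|\le2\zeta\,]\le e^{-\zeta N}$$
for small $\kappa$ and large $\Delta$.

Put $S=\sum_{i\le s}(\sigma_{p_i^0}-\sigma_{p_i^1})$. Given $u$ and $v$, the first $s$ spins on each side are a sample without replacement. Hoeffding's inequality gives
$$\Pr[\,|S|\le\zeta s\,]\le5e^{-\zeta^2s/8}.\tag{7}$$

Take a second copy with vertices $q_j^0,q_j^1$ and corresponding statistic $S'$. For all $i,j\le s$, place a switch between $(p_i^0,p_i^1)$ and $(q_j^0,q_j^1)$. All degrees are at most $\Delta$. The switch with bit $z_{ij}$ contributes
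$$-\frac a{2\Delta}(\sigma_{p_i^0}+\sigma_{p_i^1})(\sigma_{q_j^0}+\sigma_{q_j^1})+z_{ij}X_{ij}$$
to the exponent of the Gibbs weight, where
$$X_{ij}=\frac a{2\Delta}(\sigma_{p_i^0}-\sigma_{p_i^1})(\sigma_{q_j^0}-\sigma_{q_j^1}).$$

Let $\mu_0$ be the measure obtained by setting $z=0$. Exchanging the two sides of the second copy preserves $\mu_0$ and negates $X$. Also $\|X\|_2^2\le4a^2$.

The density of $\mu_0$ with respect to two independent copies is at most $e^{4a\kappa s}$. If $\kappa<\zeta^2/(64a)$, then (7) shows that $|S|$ and $|S'|$ both exceed $\zeta s$ with $\mu_0$-probability $1-o(1)$. Since $T=aSS'/(2\Delta)$, we get $\Sigma=\Omega(\Delta^2)$. Proposition 16, with $E_z=0$ and $n_0=4N$, gives $\Omega(n\Delta)$ queries. ∎

*Proof of Theorem 4(2).* Let $N=\lfloor\Delta/2\rfloor$. Let $\mu_0$ be the zero-field Ising model on $K_N$ with coupling $\theta=a/N$, and put
$$\chi(a)=\frac1N\,\mathbb E_{\mu_0}\Big(\sum_i\sigma_i\Big)^2.$$
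The standard Curie–Weiss estimates give $\chi(1/2)\le2$ and $\chi(2)=\Omega(N)$. Take the largest $a\in[1/2,2]$ with $\chi(a)\le\eta$. By continuity, $\chi(a)=\Omega(\min\{\eta,\Delta\})$. Also $\theta\le5/\Delta$.

Take two cliques $\{p_i^0\}_{i\le N}$ and $\{p_i^1\}_{i\le N}$ with zero field. For $j\le N$, add a vertex $q_j^0$ with field $-\infty$ and a vertex $q_j^1$ with field $+\infty$. Place a switch between $(p_i^0,p_i^1)$ and $(q_j^0,q_j^1)$ for all $i,j$. All degrees are less than $\Delta$.

The two cliques are independent, and each is distributed as $\mu_0$ with added fields. By Theorem 6, under any pinning the influence matrix is nonnegative and has row sums at most $\chi(a)$. So all these models, and their disjoint unions, are $\eta$-spectrally independent.

Let $\omega$ be the configuration on the first clique. Proposition 16 applies with $X_{ij}=\theta\sigma_{p_i^0}$ and $E_z=0$. Here $\|X\|_2^2=a^2$, $\Sigma=a^2N\chi(a)$ and $n_0=4N$. We obtain $\Omega(n\chi(a))$ queries. ∎

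## A Deferred proof from Section 5

*Proof of Lemma 17.* For $u,v\ge0$, put
$$g(u)=u\log(eb/u),\qquad \varphi(u,v)=g(u)+g(v)-uv.$$
On the diagonal, $\varphi$ attains its maximum $\varphi_0\ge0$ at the solution of $ue^u=b$, which exceeds $1$. The second derivative there in the direction $(1,-1)$ is $2-2/u>0$. So the global maximum $\varphi_1$ exceeds $\varphi_0$. Maximizing over $v$ first shows that $\varphi_1=\max_u(g(u)+be^{-u})$.

Let $\lambda_0=b/d$. Below, $o(1)$ denotes a quantity that is arbitrarily small when first $d$ and then $k$ are large. Draw a graph from $G(k,p)$ with $p=(d-d^{2/3})/k$, and obtain $H$ by deleting the vertices of degree at least $d$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ at most $2d^{-1/3}k$ vertices are deleted.

**The total weight.** For fixed $A$, the sum over $B$ contributes a factor $1+\lambda_0$ for each vertex with no neighbor in $A$. Apply the Gibbs variational inequality with $A$ a random set of density $u/d$. On the event above, the logarithm of the total weight is at least
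$$(1-o(1))\,k\Big(h_2(u/d)+\frac ud\log\lambda_0+(1-u/d)^d\log(1+\lambda_0)\Big),$$
where $h_2$ is the binary entropy in nats. For the optimal $u$, this equals $(k/d)(\varphi_1-o(1))$.

**The balanced weight.** Call $(A,B)$ *balanced* if $\big||A|-|B|\big|\le k/d^2$. It suffices to bound the weight of such pairs before any vertices are deleted. Fix sizes $i=uk/d$ and $j=vk/d$, and note that $\binom ki\lambda_0^i\le e^{g(u)k/d}$. Choose $u_0$ so that $g\le-b$ on $[u_0,\infty)$. If $u$ or $v$ exceeds $u_0$, these sizes contribute at most $1$, since $(1+\lambda_0)^k\le e^{bk/d}$.

Otherwise, let $I=|A\cap B|$. At least $ij-I^2$ pairs must be non-edges, and $pI\le u_0$. So $(A,B)$ is admissible with probability at most $e^{-pij+u_0I}$. For uniform sets of the given sizes, comparison with sampling with replacement gives
$$\mathbb Ee^{u_0I}\le(1+e^{u_0}i/k)^j\le\exp\big(e^{u_0}u_0^2k/d^2\big).$$
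These sizes therefore have expected weight at most $\exp((k/d)(\varphi(u,v)+o(1)))$. Balanced sizes satisfy $|u-v|\le1/d$. Summing over them and using Markov's inequality, the balanced weight is at most $\exp((k/d)(\varphi_0+o(1)))$ with probability at least $2/3$.

Some $H$ satisfies both bounds. For a fixed large $d$, its balanced pairs have probability at most $e^{-\zeta'k}$, where $\zeta'>0$ does not depend on $k$. Changing $\log\lambda_0$ by at most $\zeta'/8$ multiplies any probability by at most $e^{\zeta'k/2}$. For all such $\lambda_0$ and all large $k$, we conclude that $\mathbb E(|A|-|B|)^2\ge k^2/(2d^4)$. ∎
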